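# Sufficiency Reduction and Filter Forgetting in State Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existence of sufficient statistics of fixed dimension is examined for stationary state space models with scalar observations and a connected parameter set. Statistics are required to be continuous and to factorize the likelihood at every sample point. We show by example that such statistics can exist in a hidden state model outside the exponential family. Under positivity, smoothness, compactness and minimality conditions, we prove that they exist only if the rates at which the filter forgets, along every periodic record, are free of the parameters. A complete classification is obtained for smooth finite state models with positive, invertible transition matrices and distinct, positive measurement densities: either the model is an exponential tilt of a single hidden Markov model, or the required dimension grows linearly with the sample size. For a positively correlated Gaussian autoregression observed in Gaussian noise of known variance, four statistics suffice if the moving average root is constant, and linearly many are needed otherwise. For the Heston model without leverage, under the Feller condition, every connected submodel with more than one point needs linearly many.

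*Keywords:* Pitman–Koopman–Darmois theorem, hidden Markov models, summary statistics, likelihood-free methods, stochastic volatility.

*JEL Classification:* C11, C22, C58

## 1 Introduction

Approximate Bayesian computation (ABC) retains the parameter draws whose simulated data resemble the observed data in a vector of summary statistics. Sufficient summaries deliver the exact posterior as the tolerance shrinks, but the simulation cost rises steeply with their dimension. (See Barber *et al.*, 2015.) It therefore matters whether a model admits a *sufficiency reduction*, that is, a sufficient statistic whose dimension stays bounded as the sample size $T$ grows.

Martin *et al.* (2014) motivate their auxiliary model approach to ABC by arguing that state space models (SSMs) admit no such reduction; see also Martin *et al.* (2019, Section 3.1). They give two reasons: a reduction requires the joint distribution to be an exponential family, and measurement error creates moving average (MA) dependence. The first reason is the Pitman–Koopman–Darmois theorem, which concerns independent observations (Dynkin, 1951; Barankin and Maitra, 1963; Barndorff-Nielsen and Pedersen, 1968). The second is illustrated only for a linear Gaussian model.

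We ask which SSMs do admit a reduction, and what takes the place of the MA root in a non-linear model. A two-state example shows that neither of the two reasons holds in general. The role of the MA root is played by the *forgetting spectrum*, the normalized spectrum of the operator that carries the filter across a block of observations. We prove, under regularity conditions, that a reduction forces this spectrum to be free of the parameters. For regular finite state models the argument yields a necessary and sufficient condition, which with one state is the classical theorem. We also decide the question for every connected submodel of the two examples in Martin *et al.* (2014), assuming positive persistence in the first and the Feller condition in the second.

The closest earlier results concern models with explicit likelihoods. Gani (1955) and Küchler and Sørensen (1997) treat observed Markov processes. Arató (1961) shows that MA terms obstruct a reduction for Gaussian processes, and Dickinson (1982) studies ARMA models with some parameters fixed. Ferrante and Runggaldier (1990) address the different problem of summarizing information about the state. We know of no earlier classification for the static parameters of hidden Markov models.

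Several of our tools are borrowed. The rank argument goes back to Dynkin (1951), and the exponential tilt of a Markov additive process to Miller (1961); see Hayashi (2022) for its use in hidden Markov models. Atar and Zeitouni (1997) relate filter forgetting to spectral gaps of matrix products. Comparing dominant eigenvalues across all products of matrices is a familiar device in the study of linear groups (e.g. Benoist, 1997).

Section 2 gives the setting and the example. Section 3 contains the general results, and Section 4 the finite state classification. The linear Gaussian and Heston models are treated in Section 5, and Section 6 discusses what remains open. One proof is deferred to the Appendix.

## 2 Sufficiency in State Space Models

### 2.1 Outline of the setting

Let $x_t$ be a stationary Markov chain with transition density $p(x'|x,\phi)$ and stationary density $\pi_\phi$, relative to a $\sigma$-finite measure, where $\phi\in\Phi\subset\mathbb R^p$. Given the states, the observations are independent, with densities $p(y_t|x_t,\phi)$ on an open interval $\mathcal Y$. All these densities are strictly positive.

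We call a continuous map $\eta:\mathcal Y^T\to\mathbb R^d$ *sufficient* if
$$p(\mathbf y|\phi)=f_1(\eta(\mathbf y),\phi)\,f_2(\mathbf y)\qquad\text{for all }\mathbf y\in\mathcal Y^T,\ \phi\in\Phi .$$
Exceptional null sets are excluded because a continuous scalar function can be one-to-one outside a null set (Denny, 1964). Let $d_T\le T$ be the smallest possible $d$. We say that $d_T$ *grows linearly* if $\liminf_T d_T/T>0$.

**Lemma 1.** *Let the likelihood be continuously differentiable in $\mathbf y$. If the matrix with entries $\partial\ln\{p(\mathbf y|\phi_i)/p(\mathbf y|\phi_0)\}/\partial y_t$ has rank $r$ at some $\mathbf y$, then $d_T\ge r$. If the matrix with entries $\partial\ln p(\mathbf y|\phi_i)/\partial y_t$ has rank $r$, then $d_T\ge r-1$.*

*Proof.* By the inverse function theorem, the vector of log-likelihood ratios is one-to-one on some $r$-dimensional disc. It is a function of $\eta$, so $\eta$ is a continuous injection on that disc. Invariance of domain gives $d\ge r$. Subtracting one row from all rows lowers the rank by at most one, which gives the second claim. ∎

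### 2.2 A reduction outside the exponential family

Let $y_t=\phi+x_t+e_t$, with $\phi\in\mathbb R$, $x_t\in\{-1,1\}$ and $e_t\sim i.i.d.\,N(0,1)$. Let $Q_0$ be a symmetric transition matrix with staying probability in $(1/2,1)$, and give $x_t$ the transitions
$$Q_\phi(i,j)=\frac{Q_0(i,j)e^{\phi j}h_j}{\Lambda h_i}.$$
Here $\Lambda$ and $h_j=1+j\beta(\phi)$ are the Perron root and right eigenvector of the matrix $[Q_0(i,j)e^{\phi j}]$. The stationary probabilities are proportional to $e^{\phi i}h_i^2$. Multiplying the state and measurement densities gives
$$\frac{p(\mathbf y|\phi)}{p(\mathbf y|0)}=C_T(\phi)\,e^{\phi\sum_ty_t}\,E_0\big[(1+\beta x_1)(1+\beta x_T)\,\big|\,\mathbf y\big].$$
Thus $\sum_ty_t$, $E_0(x_1+x_T|\mathbf y)$ and $E_0(x_1x_T|\mathbf y)$ are jointly sufficient for every $T$.

This model is not an exponential family of any finite order. For fixed $y_2,\dots,y_T$, its likelihood is proportional to
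$$e^{-y_1^2/2+(\phi-1)y_1}\{1+B(\phi)e^{2y_1}\}.$$
The constant $B(\phi)>0$ increases strictly with $\beta(\phi)$, because the filtering matrices have positive entries and positive determinants. Since $\beta$ is continuous and non-constant, $B$ takes infinitely many values. The derivatives of the functions $\ln(1+Be^{2y_1})$ have different complex poles for different $B$, so the log-likelihoods span an infinite-dimensional space.

## 3 Sufficiency and Filter Forgetting

### 3.1 The forgetting spectrum

On $L^2$ of the state space, let $Q_\phi$ have kernel $\pi_\phi(x)^{1/2}p(x'|x,\phi)\pi_\phi(x')^{-1/2}$. Let $G_\phi(y)$ be multiplication by $p(y|\cdot,\phi)$, and put $M_\phi(y)=Q_\phi G_\phi(y)$. For a *block* $w=(w_1,\dots,w_n)\in\mathcal Y^n$ of length $|w|=n$, write $M_\phi(w)=M_\phi(w_1)\cdots M_\phi(w_n)$. Then
$$p(\mathbf y|\phi)=\langle e,M_\phi(\mathbf y)e\rangle,\qquad e=\pi_\phi^{1/2}.$$
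We write $uw$ for concatenation, $w^n$ for repetition and $\partial_j$ for differentiation in the $j$th entry of a block. The subscript $\phi$ is often dropped. The regularity conditions are:

**(A1)** Each $Q_\phi$ is compact, and $y\mapsto p(y|\cdot,\phi)$ is a continuously differentiable map into the bounded functions with the supremum norm.

**(A2)** $\Phi$ is connected, and $\phi\mapsto M_\phi(y)$ is continuous in operator norm for each $y$.

**(A3)** For each $\phi$ and each strictly positive $f\in L^2$, the vectors $M_\phi(u)f$ span a dense subspace as $u$ ranges over all blocks. So do the vectors $M_\phi(u)^*f$.

Condition (A3) is a minimality condition, which excludes redundant state variables.

We use Jentzsch's theorem (Schaefer, 1974, Theorem V.6.6). For a compact integral operator with strictly positive kernel, the spectral radius is a positive, algebraically simple eigenvalue with strictly positive left and right eigenfunctions, and all other eigenvalues have smaller modulus. Let $\lambda_\phi(w)$ be this eigenvalue for $M_\phi(w)$, and let $a,b$ be the left and right eigenfunctions, with $\langle a,b\rangle=1$. The powers of $N=M_\phi(w)/\lambda_\phi(w)$ converge geometrically in norm to $f\mapsto\langle a,f\rangle b$.

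The *forgetting spectrum* $\Sigma_\phi(w)$ consists of the eigenvalues of $N$ other than 0 and 1, counted with algebraic multiplicity. The *forgetting rate* $\gamma_\phi(w)$ is their largest modulus, or zero if there are none. These numbers govern how quickly the filter loses its initial condition along the record $www\cdots$.

Let $\Pi_\gamma$ be the spectral projection of $N$ at $\gamma$. For every $\varepsilon>0$,
$$\langle f,N^nf'\rangle=\sum_{|\gamma|\ge\varepsilon}P_\gamma(n)\gamma^n+O(\varepsilon^n),\qquad P_\gamma(0)=\langle f,\Pi_\gamma f'\rangle,\tag{1}$$
where the sum is finite and the $P_\gamma$ are polynomials. When a sequence has such expansions, we call the $\gamma$ with $P_\gamma\ne0$ its *exponents*. They are determined by the sequence, being the reciprocals of the poles of its generating function.

### 3.2 Necessary conditions for a reduction

**Theorem 1.** *Assume (A1)–(A3), and suppose that $d_T\le d$ for infinitely many $T$. Fix $\phi_0\in\Phi$.*

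*(i) There are $k\le d$ and functions $\theta_i$, $s_i$ and $\psi$ such that, for all $\phi$ and $w$,*
$$\ln\lambda_\phi(w)=\ln\lambda_{\phi_0}(w)+\sum_{i=1}^k\theta_i(\phi)s_i(w)-|w|\psi(\phi).$$

*(ii) For every block $w$, the spectrum $\Sigma_\phi(w)$ does not depend on $\phi$.*

Since $\ln\lambda_\phi(w)=\lim_n n^{-1}\ln p(w^n|\phi)$, part (i) says that the classical conclusion survives for the long-run log-likelihood. Part (ii) has no counterpart for independent data.

*Proof.* Fix $y^\circ\in\mathcal Y$, and let $a^\circ,b^\circ$ be the eigenfunctions belonging to this one-entry block. Define
$$Z_\phi(v)=\langle a^\circ,M_\phi(v)b^\circ\rangle/\lambda_\phi(y^\circ)^{|v|}.$$
Consider a sample in which blocks $v_1,\dots,v_r$ are separated and surrounded by runs of $y^\circ$. As the runs lengthen,
$$p(\mathbf y|\phi)/\lambda_\phi(y^\circ)^T\longrightarrow\langle e,b^\circ\rangle\langle a^\circ,e\rangle\prod_lZ_\phi(v_l),$$
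and the first derivatives in the entries of the $v_l$ converge as well.

It follows that the functions $\phi\mapsto\partial_j\ln\{Z_\phi(v)/Z_{\phi_0}(v)\}$, indexed by $(v,j)$, span a space of dimension $k\le d$. Indeed, $d+1$ independent ones would give a non-singular limiting Jacobian, and Lemma 1 would give $d_T>d$ for all large $T$.

Choose points $\phi_1,\dots,\phi_k$ and a basis $\theta_1,\dots,\theta_k$ of this space with $\theta_i(\phi_l)=\mathbb I(i=l)$. Put $\theta_0=1-\sum_{i\ge1}\theta_i$. Then $\ln Z_\phi-\sum_{i=0}^k\theta_i(\phi)\ln Z_{\phi_i}$ has zero gradient on each $\mathcal Y^n$ and vanishes at $(y^\circ,\dots,y^\circ)$. Hence
$$Z_\phi(v)=\prod_{i=0}^kZ_{\phi_i}(v)^{\theta_i(\phi)}\qquad\text{for every block }v.\tag{2}$$
Setting $v=w^n$, taking $n$th roots and letting $n\to\infty$ proves (i).

For (ii), set $v=uw^nu'$. By (1), $Z_\phi(v)=C_\phi\Lambda_\phi^n\{1+\epsilon_\phi(n)\}$, where $C_\phi,\Lambda_\phi>0$ and $\epsilon_\phi(n)\to0$ has its exponents in $\Sigma_\phi(w)$. The leading factors on the two sides of (2) must agree, so
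$$1+\epsilon_\phi(n)=\prod_{i=0}^k\{1+\epsilon_{\phi_i}(n)\}^{\theta_i(\phi)}.$$
Taylor expansion of the right side shows that all exponents of $\epsilon_\phi$ lie in the set $\mathcal G$ of finite products of elements of $\bigcup_{i=0}^k\Sigma_{\phi_i}(w)$. This set does not depend on $\phi$, $u$ or $u'$, and it can accumulate only at zero.

If $\gamma\in\Sigma_\phi(w)$, then (A3) provides $u,u'$ with $\langle M(u)^*a^\circ,\Pi_\gamma M(u')b^\circ\rangle\ne0$. For this choice, $\gamma$ is an exponent of $\epsilon_\phi$. Thus $\Sigma_\phi(w)\subset\mathcal G$ for every $\phi$. Non-zero eigenvalues of compact operators vary continuously, with multiplicity, under norm perturbations. The multiplicity of each point of $\mathcal G$ is therefore locally constant in $\phi$, and so constant by (A2). ∎

### 3.3 Linear growth of the dimension

Call $\gamma\in\Sigma_\phi(w)$ *visible* if $\Pi_\gamma\,\partial_jM_\phi(w)\,b\ne0$ for some $j$. In other words, an infinitesimal change in one observation excites this eigenvalue. The following result is proved in the Appendix.

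**Proposition 1.** *Assume (A1) and (A3), and fix $w$. Let $E$ be the set of eigenvalues that are visible for some $\phi$. If the real parts, the imaginary parts or the moduli of the elements of $E$ form a set of positive outer Lebesgue measure, then $d_T$ grows linearly.*

For monotone models this gives a criterion involving only the forgetting rate. Recall that a kernel $k$ is totally positive of order two (TP$_2$) if $k(x_1,x_1')k(x_2,x_2')\ge k(x_1,x_2')k(x_2,x_1')$ whenever $x_1<x_2$ and $x_1'<x_2'$. The property is preserved by composition and by multiplication by positive functions of either argument. A TP$_2$ Markov kernel maps increasing functions to increasing functions (Karlin, 1968).

**Theorem 2.** *Assume (A1)–(A3). Let the state space be an open interval with Lebesgue measure, let the transition density be TP$_2$, and let $\partial^2\ln p(y|x,\phi)/\partial x\partial y$ be continuous in $x$ and positive. If $\gamma_\phi(w)$ is non-constant in $\phi$ for some $w$, then $d_T$ grows linearly.*

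*Proof.* By (A2), the range of $\gamma_\phi(w)$ contains an interval. It therefore suffices to show that some eigenvalue of modulus $\gamma_\phi(w)$ is visible whenever $\gamma_\phi(w)>0$.

Put $n=|w|$ and $\ell(x)=\partial\ln p(w_n|x,\phi)/\partial w_n$. The Markov kernel $\mathcal Kf=N(fb)/b$ is TP$_2$, and
$$b\,\mathcal K^t\ell=N^{t-1}\partial_nM(w)b/\lambda(w).$$
The integrals defining $\mathcal K^t\ell$ converge absolutely almost everywhere, since $\ell\,p(w_n|\cdot,\phi)$ is bounded.

Let $f$ be continuously differentiable with compact support. For some $C$, both $C\ell+f$ and $C\ell-f$ are increasing. Hence
$$|\mathcal K^tf(x)-\mathcal K^tf(x')|\le C\,|\mathcal K^t\ell(x)-\mathcal K^t\ell(x')|.$$
Squaring and integrating against $b(x)^2b(x')^2$ gives
$$\operatorname{dist}\{N^t(fb),\mathbb Rb\}\le C\operatorname{dist}\{N^{t-1}\partial_nM(w)b/\lambda(w),\mathbb Rb\}.$$
If no eigenvalue of modulus $\gamma_\phi(w)$ were visible, the right side would be $O(\varepsilon^t)$ for some $\varepsilon<\gamma_\phi(w)$. For an eigenvalue $\gamma$ of that modulus, $\Pi_\gamma b=0$ would then give $N^t\Pi_\gamma(fb)=O(\varepsilon^t)$, which forces $\Pi_\gamma(fb)=0$. The functions $fb$ are dense in $L^2$, so $\Pi_\gamma=0$, a contradiction. ∎

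## 4 Classification of Finite State Models

In this section $Q_\phi$ is the ordinary transition matrix. This changes $M_\phi$ only by a diagonal similarity.

**Theorem 3.** *Let the state take $K$ values and let $\Phi$ be open and connected. Suppose that $Q_\phi$ is invertible, has positive entries and is continuously differentiable in $\phi$. Suppose that the $K$ measurement densities are positive, continuously differentiable in $(y,\phi)$, and pairwise distinct for each $\phi$. Fix $\phi_0$. Then exactly one of the following holds.*

*(i) There are a finite $k$ and functions $\theta:\Phi\to\mathbb R^k$ and $s:\mathcal Y\to\mathbb R^k$, with $s$ continuous, such that for each $\phi$, after relabelling the states,*
$$p(y|j,\phi)=\frac{p(y|j,\phi_0)\,e^{\theta(\phi)'s(y)}}{c_j},\qquad Q_\phi(i,j)=\frac{Q_{\phi_0}(i,j)\,c_jh_j}{\Lambda h_i}.\tag{3}$$
*Here the $c_j$ are normalizing constants, and $\Lambda,h$ are the Perron root and right eigenvector of $[Q_{\phi_0}(i,j)c_j]$. In this case*
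$$\sum_{t=1}^Ts(y_t)\qquad\text{and}\qquad W_{ij}(\mathbf y)=\Pr(x_0=i,\,x_T=j\,|\,\mathbf y,\phi_0)$$
*are jointly sufficient, so that $d_T\le k+K^2-1$.*

*(ii) $d_T$ grows linearly.*

*Proof.* **Step 1: the matrices $M(w)$ span all $K\times K$ matrices.** Their span is an algebra. By the Cayley–Hamilton theorem, it contains the identity and the inverses $M(y)^{-1}$. It therefore contains the diagonal matrices $M(y)^{-1}M(y')=G(y)^{-1}G(y')$. These separate the states, since distinct densities are not proportional, and so they generate all diagonal matrices. The algebra then contains $Q$, and hence every matrix unit, since $Q$ has no zero entry. In particular, (A3) holds.

Define
$$\tilde M_\phi(w)=M_\phi(w)/|\det M_\phi(w)|^{1/K},\qquad\tau_\phi(w)=\operatorname{tr}\tilde M_\phi(w).$$
The normalized trace $\tau_\phi(w)$ is a function of $\Sigma_\phi(w)$, and is continuously differentiable in $\phi$.

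**Step 2: the case where every $\tau_\phi(w)$ is constant in $\phi$.** Suppose that a linear combination of the $\tilde M_{\phi_0}(w)$ vanishes. The same combination of the $\tilde M_\phi(w)$ then has zero trace against every $\tilde M_\phi(v)$, so it vanishes by Step 1. Thus $\tilde M_{\phi_0}(w)\mapsto\tilde M_\phi(w)$ extends to an automorphism of the full matrix algebra. By the Skolem–Noether theorem, it is conjugation by a fixed matrix.

By Step 1, this automorphism preserves the diagonal matrices. The conjugating matrix is therefore the product of a diagonal matrix and a permutation. After relabelling,
$$Q_\phi(i,j)\,p(y|j,\phi)=\chi_\phi(y)\,Q_{\phi_0}(i,j)\,p(y|j,\phi_0)\,h_j/h_i,\tag{4}$$
where $\chi_\phi$ is positive and continuously differentiable. Positivity of the other factors allows us to take all $h_i>0$. Multiplying along the sample gives
$$\frac{p(\mathbf y|\phi)}{p(\mathbf y|\phi_0)}=\Big\{\prod_{t=1}^T\chi_\phi(y_t)\Big\}\sum_{i,j}\frac{\pi_\phi(i)h_j}{\pi_{\phi_0}(i)h_i}W_{ij}(\mathbf y).\tag{5}$$

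Suppose that the derivatives $(\ln\chi_\phi)'$ span a space of finite dimension $k$. Then $\chi_\phi=e^{\theta(\phi)'s}/\Lambda$ for some constant $\Lambda=\Lambda(\phi)$. Integrating (4) over $y$, and using the fact that the rows of $Q_\phi$ sum to one, gives (3). Conversely, (3) implies (5), and with it the stated sufficiency.

If the span is infinite-dimensional, choose $\phi_1,\dots,\phi_T$ and $\mathbf y$ so that $[(\ln\chi_{\phi_i})'(y_t)]$ is non-singular. The last factor in (5) depends on $\mathbf y$ only through $W$, so it changes this Jacobian by a matrix of rank at most $K^2-1$. Lemma 1 gives $d_T\ge T-K^2+1$.

It remains to prove (ii) when some normalized trace is non-constant. We restrict $\phi$ to an open line segment on which that trace is strictly monotone.

**Step 3: choice of a block.** Let $\mathcal A(w)$ be the span of the matrices $\partial_jM(w)M(w)^{-1}$, and let $\mathcal A=\sum_w\mathcal A(w)$. The product rule gives
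$$\mathcal A(wv)=\mathcal A(w)+M(w)\mathcal A(v)M(w)^{-1}.\tag{6}$$
Conjugation by $M(w)$ therefore maps $\mathcal A$ into itself, and so onto itself. Differentiating $M(w)XM(w)^{-1}\in\mathcal A$, for $X\in\mathcal A$, shows that $\mathcal A$ is closed under commutators.

Choose a point of the segment and a block $w_0$ that jointly maximize $\dim\mathcal A(w_0)$. Rank is lower semicontinuous, so the same maximum is attained throughout a subsegment. There, (6) gives $M(w_0)\mathcal AM(w_0)^{-1}\subset\mathcal A(w_0)$. Hence $\mathcal A(w_0v)=\mathcal A$ for every $v$, including the empty block.

Some $w=w_0v$ has a non-constant normalized trace on this subsegment. Otherwise the traces of all powers of $\tilde M(w_0)$ would be constant, and so would its characteristic polynomial. The identity would then be a fixed linear combination of positive powers of $\tilde M(w_0)$. Every $\tau_\phi(v)$ would be constant, contrary to the choice of segment.

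Fix such a $w$, and shrink the segment so that $\tau_\phi(w)$ is strictly monotone.

**Step 4: a visible eigenvalue moves.** Let $N$ and $b$ belong to $w$. Put $V_0=\mathbb Rb$ and $V_{l+1}=V_l+\mathcal AV_l$. These spaces are invariant under $N$. They increase to $\mathbb R^K$, because $b$ is positive and $\mathcal A$ contains the diagonal matrices $M(y)^{-1}\partial M(y)$, which separate the states.

Since $\mathcal A(w)=\mathcal A$, the space $V_1$ is spanned by $b$ and the vectors $\partial_jM(w)b$. Every eigenvalue of $N$ on $V_1/V_0$ is therefore visible.

Now consider the map
$$(X_1,\dots,X_l)\mapsto X_1\cdots X_lb\pmod{V_{l-1}},\qquad X_1,\dots,X_l\in\mathcal A.$$
It is symmetric, because $\mathcal A$ is closed under commutators. It therefore vanishes whenever some $X_ib$ lies in $V_0$. So it induces a linear surjection $(V_1/V_0)^{\otimes l}\to V_l/V_{l-1}$, which commutes with the action of $N$. Consequently, every element of $\Sigma_\phi(w)$ is a product of eigenvalues of $N$ on $V_1/V_0$.

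Shrink the segment once more so that $\dim V_1$ is constant. The eigenvalues on $V_1/V_0$ can then be labelled continuously. If all were constant, $\tau_\phi(w)$ could take only countably many values, contradicting strict monotonicity. One of them thus has a real or imaginary part that covers an interval, and Proposition 1 gives (ii). ∎

**Corollary 1.** *Under the conditions of Theorem 3, if the measurement densities are known and $Q_\phi$ is non-constant, then $d_T$ grows linearly.*

*Proof.* Suppose that (3) holds. Multiplying its first equation over $j$ shows that $\theta(\phi)'s(y)$ is constant in $y$. The densities are distinct, so the relabelling is trivial. The $c_j$ are all equal, so $h$ is constant and $Q_\phi=Q_{\phi_0}$ for every $\phi$, a contradiction. ∎

## 5 Two Continuous State Models

We now turn to the examples of Martin *et al.* (2014). In both, the measurement density is known. The operator $Q_\phi$ is self-adjoint, with a complete Hermite or Laguerre eigenbasis and eigenvalues $\rho^j$ or $e^{-\alpha j}$, $j\ge0$. Its kernel and its Hilbert–Schmidt norm are continuous in $\phi$, so it is continuous in that norm. Conditions (A1) and (A2) follow for any connected $\Phi$.

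Condition (A3) holds using blocks of length one. The operator $Q_\phi$ is injective, and an integrable $f$ with $\int p(y|x)f(x)dx=0$ for all $y$ must vanish, by uniqueness of Fourier or Laplace transforms.

### 5.1 Case 1: Linear Gaussian model

Let
$$y_t=x_t+e_t,\qquad x_t=\delta+\rho x_{t-1}+v_t,$$
with independent errors $e_t\sim N(0,1)$ and $v_t\sim N(0,\sigma_v^2)$. The MA root $\gamma\in(0,1)$ of $y_t-\rho y_{t-1}$ solves
$$\gamma+\gamma^{-1}=(1+\rho^2+\sigma_v^2)/\rho.\tag{7}$$

**Theorem 4.** *Let $\Phi$ be a connected set of values of $(\delta,\rho,\sigma_v)$ with $0<\rho<1$ and $\sigma_v>0$. If $\gamma$ is constant on $\Phi$, then $d_T\le4$. Otherwise $d_T$ grows linearly.*

*Proof.* The operator $M(y)$ has the same non-zero spectrum as $G(y)^{1/2}QG(y)^{1/2}$. After centring, the latter has kernel proportional to
$$\exp\big[-\{(1+\rho^2+\sigma_v^2)(x^2+x'^2)-4\rho xx'\}/(4\sigma_v^2)\big].$$
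By (7), this is a multiple of the symmetrized transition kernel of a Gaussian autoregression with coefficient $\gamma$. Hence $\gamma_\phi(y)=\gamma$. The transition density is TP$_2$ and the mixed derivative in Theorem 2 equals one. That theorem gives the second claim.

Suppose now that $\gamma$ is constant and $T\ge2$. Let $J$ be tridiagonal, with diagonal entries $\gamma+\gamma^{-1}$ and adjacent entries $-1$. Let $U$ have the first and last unit vectors as its columns, and let $\iota$ be a vector of ones. Then
$$\operatorname{var}(\mathbf y)^{-1}=I-(\sigma_v^2/\rho)(J-\rho UU')^{-1}.$$
By the Woodbury identity, likelihood ratios depend on the data only through $\mathbf y'J^{-1}\mathbf y$, $\iota'J^{-1}\mathbf y$, the two entries of $U'J^{-1}\mathbf y$, and $\iota'\mathbf y$. The last is redundant, since $J\iota$ is a linear combination of $\iota$ and the columns of $U$. ∎

The role of the MA root here agrees with Arató (1961) and Dickinson (1982). For fixed $\gamma$ we have $\sigma_v^2=(\rho-\gamma)(\gamma^{-1}-\rho)$, with $\gamma<\rho<1$. The signal-to-noise ratio $\sigma_v^2/(1-\rho^2)$ thus takes every positive value within a single submodel that has four sufficient statistics.

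### 5.2 Case 2: Heston stochastic volatility model

Let
$$r_t=\sqrt{V_t}\,\epsilon_t,\qquad dV_t=(\delta-\alpha V_t)dt+\sigma_v\sqrt{V_t}\,dW_t,$$
where $V_t$ is stationary and independent of the $\epsilon_t\sim i.i.d.\,N(0,1)$. We work with $y_t=r_t^2>0$. Any sufficient statistic for the returns yields one for $\mathbf y$ by restriction to positive returns.

**Theorem 5.** *Let $\Phi$ be a connected set of values of $(\delta,\alpha,\sigma_v)$ with $\alpha>0$, $\sigma_v>0$ and $2\delta\ge\sigma_v^2$. If $\Phi$ has more than one point, then $d_T$ grows linearly.*

*Proof.* Use the one-to-one parameterization
$$q=\frac{2\delta}{\sigma_v^2}-1\ge0,\qquad c=\cosh(\alpha/2)>1,\qquad\kappa=\frac{\alpha}{\sigma_v^2\sinh(\alpha/2)}.$$
With $\xi=(\kappa V)^{1/2}$, the symmetrized non-central chi-squared transition density is proportional to
$$H(\xi,\xi')=e^{-c(\xi^2+\xi'^2)}I_q(2\xi\xi')=\sum_{j\ge0}\frac{f_j(\xi)f_j(\xi')}{j!\,\Gamma(j+q+1)},\qquad f_j(\xi)=\xi^{2j+q}e^{-c\xi^2},\tag{8}$$
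where $I_q$ is the modified Bessel function. The series is a composition of TP$_2$ kernels, so the transition density is TP$_2$. Also $\partial^2\ln p(y|V)/\partial V\partial y=1/(2V^2)>0$. By Theorem 2, it suffices to assume that all forgetting rates are constant on $\Phi$ and to deduce that $c$, $q$ and $\kappa$ are constant.

We have $p(y|V)dV\propto e^{-z/\xi^2}d\xi$, with $z=\kappa y/2$. Let $H$ act on $L^2((0,\infty),d\xi)$, and let $G_z$ be multiplication by $e^{-z/\xi^2}$. The operator $H$ is positive semi-definite and trace class. Comparing traces of powers shows that $M(y_1,y_2)$ and $HG_{z_1}HG_{z_2}$ have the same non-zero eigenvalues up to a common positive factor. These eigenvalues are positive, being those of $G_{z_2}^{1/2}HG_{z_1}HG_{z_2}^{1/2}$.

Write $R(z_1,z_2)$ for the ratio of the second eigenvalue to the first. It depends on $(c,q)$, and it is continuous on $[0,\infty)^2$ because $z\mapsto HG_z$ is norm continuous.

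**Step 1: large observations determine $c$.** Take $(z_1,z_2)$ equal to $(z,z)$ or $(z,0)$, extend it periodically, and let $z\to\infty$. With indices taken modulo $2k$,
$$\operatorname{tr}(HG_{z_1}HG_{z_2})^k=\int e^{-S(\xi)}\prod_{t=1}^{2k}e^{-2\xi_t\xi_{t+1}}I_q(2\xi_t\xi_{t+1})\,d\xi,$$
where
$$S(\xi)=\sum_{t=1}^{2k}\big(2c\xi_t^2-2\xi_t\xi_{t+1}+z_t/\xi_t^2\big).$$
The function $S$ is uniformly convex on the positive orthant. Its stationarity equations are
$$z_t/\xi_t^4=2c-(\xi_{t-1}+\xi_{t+1})/\xi_t.$$
They have a positive solution of period two, with $\xi_2=\xi_1$ in the first case and $\xi_2=\xi_1/c$ in the second.

At this minimum, half the Hessian is the cyclic tridiagonal matrix with couplings $-1$ and diagonal entries $m_t=2c+3z_t/\xi_t^4$. Thus
$$m_1m_2=(8c-6)^2\ \text{ for }(z,z),\qquad m_1m_2=16c^2-12\ \text{ for }(z,0).\tag{9}$$
Its determinant is $\gamma^{-k}+\gamma^k-2$, where $\gamma\in(0,1)$ solves $\gamma+\gamma^{-1}=m_1m_2-2$.

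Rescale $\xi$ by $z^{1/4}$. Laplace's method applies, because $e^{-u}I_q(u)\le1$ and $e^{-u}I_q(u)\sim(2\pi u)^{-1/2}$ as $u\to\infty$. Apart from the determinant, every factor in the approximation is a $k$th power. Hence, for some $\Lambda_z$ not depending on $k$,
$$\Lambda_z^{-k}\operatorname{tr}(HG_{z_1}HG_{z_2})^k\longrightarrow(1-\gamma^k)^{-1}=\sum_{j\ge0}\gamma^{jk},\qquad k\ge1.$$

Form the measure that places mass $\mu$ at each eigenvalue $\mu$ of $HG_{z_1}HG_{z_2}/\Lambda_z$. These measures have uniformly bounded supports for large $z$, and their moments converge. They therefore converge weakly, and the two largest eigenvalues tend to 1 and $\gamma$. Thus $R\to\gamma$.

By (9), the limit of $R(z,z)$ determines $c$. Hence $c$ is constant on $\Phi$. The two expressions in (9) differ by $48(c-1)^2>0$, so we also learn that $R$ is never constant in $(z_1,z_2)$.

**Step 2: small observations determine $q$.** Letting $y_1,y_2\to0$ shows that $R(0,0)=\{\mu_2(q)/\mu_1(q)\}^2$ is constant on $\Phi$, where $\mu_1>\mu_2>0$ are the leading eigenvalues of $H=H_q$. If $q$ were non-constant, then $\mu_2(q)=\omega\mu_1(q)$ would hold on an interval, for some $\omega>0$.

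The series (8) converges in operator norm, locally uniformly on $\operatorname{Re}q>-1/2$, since the ratio of the norms of successive terms tends to $c^{-2}$. So $H_q$ is analytic there, and its simple eigenvalue $\mu_1(q)$ is analytic near the half-line $q>-1/2$.

By the analytic Fredholm theorem (Reed and Simon, 1980, Theorem VI.14), an analytic family of compact operators on a connected domain has the eigenvalue 1 either everywhere or on a discrete set. Applying this to $H_q/\{\omega\mu_1(q)\}$ shows that $\omega\mu_1(q)$ is an eigenvalue of $H_q$ for all $q>-1/2$.

As $q\downarrow-1/2$, the norm of the rank-one term $j=0$ in (8) diverges, while the sum of the other terms stays bounded. Thus $\mu_1(q)\to\infty$ and all other eigenvalues stay bounded. This contradicts $0<\omega<1$, so $q$ is constant.

**Step 3: the scale $\kappa$.** The function $R$ is now the same for all $\phi$. If $\kappa$ took two values, then $R(tz_1,tz_2)=R(z_1,z_2)$ would hold identically for some $t\in(0,1)$. Iteration and continuity would give $R\equiv R(0,0)$, contrary to Step 1. ∎

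In particular, no reduction exists in any of the three single-parameter Heston experiments of Martin *et al.* (2014), when the variance process is stationary.

## 6 Conclusions and Discussion

A hidden state does not by itself prevent a sufficiency reduction, and a reduction does not force the joint distribution into an exponential family. Under (A1)–(A3), a reduction does require the filter to forget at rates that are free of the parameters. For the finite state models of Theorem 3, the only models with a reduction are exponential tilts. For stochastic volatility, Theorem 5 confirms the conclusion of Martin *et al.* (2014) in a strong form: it holds along every curve in the Feller region, with a dimension proportional to $T$.

Two questions are left open. We have not found conditions that are both necessary and sufficient on a general state space. Nor have we determined the constant in the linear lower bound, or whether $d_T/T\to1$ in case (ii) of Theorem 3.

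Finally, the results concern exact sufficiency. The likelihood differences used in the Appendix are exponentially small in $T$, so the bounds do not conflict with the asymptotic sufficiency that auxiliary model-based ABC aims for.

## Appendix: Proof of Proposition 1

**Step 1: the derivatives of the log-likelihood.** For each $\gamma\in E$, choose $\phi$ and $j$ for which it is visible. By (A3) and continuity, there is a block $u$ with rational entries such that $\langle e,M(u)\Pi_\gamma\partial_jM(w)b\rangle\ne0$.

Consider the sample $\mathbf y=uw^mw'$, where $w'$ is a possibly empty initial segment of $w$ that makes the length equal to $T$. For $0\le t<m$, let $D(t)$ be the derivative of $\ln p(\mathbf y|\phi)$ in the $j$th entry of copy $t+1$ of $w$. Then
$$D(t)=\frac{\langle e,M(u)N^t\,\partial_jM(w)\,N^{m-t-1}M(w')e\rangle}{\lambda(w)\langle e,M(u)N^mM(w')e\rangle}.$$
Up to an error that is geometrically small in $m-t$, this equals
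$$\frac{\langle e,M(u)N^t\partial_jM(w)b\rangle}{\lambda(w)\langle e,M(u)b\rangle}.$$
Choose a rational $\varepsilon$ with $0<2\varepsilon\le|\gamma|$. By (1), there is a finite sum $f(t)=\sum_\zeta P_\zeta(t)\zeta^t$, having $\gamma$ among its exponents, such that
$$|D(t)-f(t)|\le C\{\varepsilon^t+(1-1/C)^{m-t}\}\tag{10}$$
for some integer $C\ge2$ and all $0\le t<m$.

Let $L$ be the shift, $Lf(t)=f(t+1)$. There is a monic polynomial $A$, with roots in the closed unit disc, such that $A(L)f=0$. There is also a polynomial $B$ with $B(L)f(t)=\gamma^t$: annihilate the other exponents, reduce $P_\gamma$ to a constant, and rescale. Enlarge $C$ so that it bounds both degrees and the sum of the absolute coefficients of $B$.

There are only countably many possible $(u,j,\varepsilon,C)$. By countable subadditivity of outer measure, we may pass to a subset of $E$ on which they are all the same and for which the hypothesis still holds. Implied constants below do not depend on $n$, $t$ or $m$.

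**Step 2: selection of well-separated exponents.** A subset of the line with positive outer measure contains, for every $n$, a set of $n$ points spaced at least $\Delta=c_0/n$ apart, where $c_0>0$ is fixed. Choose $\gamma_1,\dots,\gamma_n\in E$ whose real parts, imaginary parts or moduli have this spacing. Let $D_i,f_i,A_i,B_i$ be the corresponding objects from Step 1.

For any $\zeta\in\mathbb C$, at most one $\gamma_i$ satisfies $|\gamma_i-\zeta|<\Delta/2$. Moreover,
$$\sum_{i=1}^n\ln^+\frac1{\max(|\gamma_i-\zeta|,\Delta/2)}\le2\ln^+\frac2\Delta+2\sum_{l\ge1}\ln^+\frac1{l\Delta}=O(n).$$
Sum this bound over the roots $\zeta$ of $A_1\cdots A_n$, of which there are at most $Cn$. At least half of the indices $i$ then contribute only $O(n)$ to the double sum. Call these indices good.

Join $i\ne k$ by an edge if $\gamma_i$ is at distance less than $\Delta/2$ from a root of $A_k$, or vice versa. Any $r$ vertices span at most $Cr$ edges, so the graph can be coloured with $2C+1$ colours. There is therefore a set $\mathcal I$ of at least $n/(4C+2)$ good indices with no edge between them. For $i\in\mathcal I$,
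$$\Big|\prod_{l\in\mathcal I\setminus\{i\}}A_l(\gamma_i)\Big|\ge e^{-O(n)}.\tag{11}$$

**Step 3: a non-singular matrix.** Put $R_i=B_i\prod_{l\in\mathcal I\setminus\{i\}}A_l$. Its degree is at most $Cn$, and its absolute coefficients sum to at most $C2^{Cn}$. For $i,k\in\mathcal I$ and $t+Cn<m$, (10) gives
$$R_i(L)D_k(t)=\mathbb I(i=k)\,\gamma_i^t\prod_{l\in\mathcal I\setminus\{i\}}A_l(\gamma_i)+\text{error},$$
where the error is at most $e^{O(n)}\{\varepsilon^t+(1-1/C)^{m-t-Cn}\}$. By (11), the main diagonal terms have modulus at least $e^{-O(n)}(2\varepsilon)^t$.

Take $t=C_1n$ for a sufficiently large integer $C_1$, and then $m\ge C_2n$ for a sufficiently large $C_2$. The matrix $[R_i(L)D_k(t)]_{i,k\in\mathcal I}$ is then strictly diagonally dominant. The sequences $D_k$, $k\in\mathcal I$, are therefore linearly independent, and Lemma 1 gives
$$d_T\ge\frac{n}{4C+2}-1.$$
We may take $m=\lfloor(T-|u|)/|w|\rfloor$ and $n=\lfloor m/C_2\rfloor$, so $d_T$ grows linearly. ∎
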